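\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}[prp]{Lemma}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Si}{\Sigma}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{The Exact Burn-in Time of Markov Chains for Bayesian Linear Regression Models with Heavy-Tailed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the data augmentation sampler for multivariate linear regression with normal scale mixture errors and a normal-inverse Wishart prior. Hamura (2024) proved that this sampler is uniformly ergodic. We determine how long the uniform convergence takes when the $n$ observations come from the model. Under regularity conditions, the worst-case total variation distance falls from one to zero at time $\{\tau+o(1)\}\log n$, where $\tau$ is explicit, and then decays at a geometric rate that does not depend on $n$. For $d$-variate Student's $t$ errors with any $\nu>0$ degrees of freedom,
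\[
\tau=\frac1{\log(1+\nu/d)}+\frac1{2\log\{1+\nu/(d+2)\}}.
\]
By contrast, a one-step minorization cannot give even a polynomial bound on the burn-in time.
\end{abstract}

\section{Introduction}
Regression models with normal scale mixture errors are usually fitted by a Gibbs sampler that alternates between latent precisions and the parameters. Its qualitative behavior is well documented. Geometric ergodicity was obtained by Roy and Hobert (2010) and Hobert et al.\ (2018) under improper priors, and by Backlund and Hobert (2020) under the conjugate prior. In the conjugate case, Proposition 4.1 of Hamura (2024) gives uniform ergodicity when the design has full rank and the mixing density has a finite moment of order $d/2$, where $d$ is the dimension of the response. More recently, de la Cruz and Humeniy (2026) proved uniform ergodicity under independent priors, Hamura (2026) studied trace-class properties, and Brown and Khare (2026) developed a weighted form of uniform ergodicity.

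Uniform ergodicity says that one burn-in period serves for all starting points, but the available results for this model give no usable bound on its length. Large-sample theory provides partial information. The connection between data augmentation and the EM algorithm is classical (Sahu and Roberts, 1999). Kamatani (2014) and Ascolani and Zanella (2024) proved stability of Gibbs samplers in large samples from stationary or warm starts, and Qin and Hobert (2019) obtained stable geometric rates for probit regression. A worst-case bound for our model must also cover nearly singular covariance matrices and arbitrarily large coefficients, where a normal approximation says nothing.

In this paper, we find the exact first-order asymptotics of the worst-case burn-in time. It has two parts. The first is the time needed to recover from a collapsed covariance matrix, and it depends on the tail of the error density. The second is the time needed to reach the bulk of the posterior, and it depends on the fractions of missing information. We assume more than Hamura (2024), whose result holds for arbitrary responses: the data follow the model, the dimensions are fixed, and the mixing density satisfies conditions (A1) and (A2) below. These conditions hold for all Student's $t$ and slash errors. The last section shows that (A2) cannot simply be dropped.

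\section{The Model and Algorithm}
Let $h$ be a density on $(0,\infty)$ and put
\[
g(r)=\int_0^\infty u^{d/2}\exp(-ur/2)h(u)\,du,\qquad f(\ep)=(2\pi)^{-d/2}g(|\ep|^2),\quad \ep\in\mathbb R^d.
\]
The model is $y_i=B^\top x_i+\Si^{1/2}\ep_i$ for $i=1,\dots,n$, where $x_i\in\mathbb R^p$ and the $\ep_i$ are independent with density $f$. The prior for $\theta=(B,\Si)$ is $B\mid\Si\sim{\rm N}_{p,d}(B^\circ,A,\Si)$ and $\Si^{-1}\sim{\rm W}_d(m,\Theta)$, with fixed $B^\circ$, $A>0$, $\Theta>0$ and $m>d-1$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Symmetric matrices are compared in the nonnegative definite order.

For $z=(x^\top,y^\top)^\top$, let $e=y-B^\top x$ and $L_B=(-B^\top,I_d)^\top$, and define
\[
M_\theta=L_B\Si^{-1}L_B^\top,\qquad r_\theta(z)=z^\top M_\theta z=e^\top\Si^{-1}e,\qquad V(\theta)=\tr M_\theta .
\]
Thus $V=\tr\Si^{-1}+\tr(B\Si^{-1}B^\top)$ is the energy function of Section 5 of Hamura (2024), and $d+|B|^2\le\|\Si\|V$. For a positive definite matrix $S$ partitioned like $z$, put $\Gamma(S)=S_{xx}^{-1}S_{xy}$ and $\Psi(S)=S_{yy}-S_{yx}S_{xx}^{-1}S_{xy}$. Then
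\begin{equation}\label{square}
L_B^\top SL_B=\Psi(S)+\{B-\Gamma(S)\}^\top S_{xx}\{B-\Gamma(S)\}.
\end{equation}
The prior enters through $m$ and the positive definite matrix
\[
S_0=\begin{pmatrix}A^{-1}&A^{-1}B^\circ\\ B^{\circ\top}A^{-1}&\Theta^{-1}+B^{\circ\top}A^{-1}B^\circ\end{pmatrix}.
\]

\begin{algo}[Backlund and Hobert (2020)]\label{algo}\rm
The chain moves from $\theta$ to $\theta'=(B',\Si')$ as follows.
\begin{itemize}
\item With $r_i=r_\theta(z_i)$, draw $u_1,\dots,u_n$ independently from the densities
\[
p(u\mid r_i)=u^{d/2}\exp(-ur_i/2)h(u)/g(r_i).
\]
Set $S=S_0+\sum_iu_iz_iz_i^\top$.
\item Draw $\Si'^{-1}\sim{\rm W}_d(n+m,\Psi(S)^{-1})$ and then $B'\sim{\rm N}_{p,d}(\Gamma(S),S_{xx}^{-1},\Si')$.
\end{itemize}
\end{algo}

Let $P$ be the transition kernel and $\pi$ the posterior. We study
\[
D_n(t)=\sup_\theta\|P^t(\theta,\cdot)-\pi\|_{\rm TV},\qquad t_{\rm mix}(\beta)=\min\{t:D_n(t)\le\beta\},
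\]
where the supremum is over the whole parameter space.

\section{Uniform Ergodicity with the Exact Burn-in Time}
Let $w(r)$ and $v(r)$ be the mean and variance of $p(u\mid r)$, and put $\omega(r)=rw(r)$. Then $w=-2g'/g$ and $w'=-v/2<0$. Write an error vector as $\ep=Z_0/\sqrt U$, where $Z_0\sim{\rm N}_d(0,I)$ and $U\sim h$ are independent, and let $R=|\ep|^2$. The conditional density of $U$ given $R$ is $p(u\mid R)$. In particular, $\omega(R)=E[\,|Z_0|^2\mid R]$, so that
\[
\Phi(s)=E[w(R/s)R]/d=sE[\omega(R/s)]/d
\]
is increasing and satisfies $\Phi(1)=1$. We use the following conditions.
\begin{itemize}
\item[(A1)] $EU^k<\infty$ for all $k\ge1$, and $\omega(r)\to\kappa\in(d,\infty]$ as $r\to\infty$. Moreover, $\omega(s)\le C\omega(r)$ for all $s\le r$, which is automatic if $\kappa<\infty$.
\item[(A2)] The equation $\Phi(s)=s$ has no positive root other than $1$.
\item[(A3)] The pairs $(x_i,y_i)$ are i.i.d.\ and follow the model with a parameter $\theta_*$. We have $E\exp(c|x_1|)<\infty$ for some $c>0$, and $\Pr(b^\top x_1=0)=0$ for all $b\ne0$.
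\end{itemize}
Condition (A3) allows an intercept together with continuous covariates, but not indicator covariates.

Conditions (A1) and (A2) hold if $U$ has all positive moments and $\log U$ has a log-concave density. Indeed, $\log R=\log|Z_0|^2-\log U$ then has a log-concave density, whose logarithmic derivative at $\log r$ is $\{d-\omega(r)\}/2$. Hence $\omega$ is nondecreasing with limit greater than $d$, and $\Phi(s)/s$ is strictly decreasing. This covers gamma (Student's $t$), ${\rm Beta}(\nu/2,1)$ (slash), Weibull and log-normal mixing densities.

The fractions of missing information for the coefficients and for the scale are
\begin{equation}\label{rho}
\rho_B=\frac{E[Rv(R)]}{d\,EU}=1-\frac{E[Rw(R)^2]}{d\,EU},\qquad
\rho_\Si=\frac{E[R^2v(R)]}{2d}=1-\frac{{\rm Var}\,\omega(R)}{2d}.
\end{equation}
The second expressions follow from $E[U^2R]=d\,EU$ and ${\rm Var}(UR)=2d$. Both numbers lie in $(0,1)$. Put $\rho=\max(\rho_B,\rho_\Si)$ and
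\[
\tau_0=\frac1{\log(\kappa/d)},\qquad \gamma=\min\Big\{\frac12,\ \tau_0\log^+\frac d2\Big\},\qquad
\tau=\tau_0+\max\Big\{\frac{1/2}{\log(1/\rho_\Si)},\ \frac{1/2-\gamma}{\log(1/\rho_B)}\Big\},
\]
where $\tau_0=0$ if $\kappa=\infty$. The following is our main result.

\begin{prp}\label{main}
Assume {\rm(A1)--(A3)}. For almost every data sequence, every $\delta\in(0,1-\rho)$ and every $k>0$, the following hold for all sufficiently large $n$.
\begin{itemize}
\item[\rm(i)] $D_n(t)\le(\rho+\delta)^{\,t-(\tau+\delta)\log n}$ for all $t\ge0$.
\item[\rm(ii)] $D_n(t)\ge1-n^{-k}$ for all $t\le(\tau-\delta)\log n$.
\end{itemize}
In particular, $t_{\rm mix}(\beta)/\log n\to\tau$ almost surely for every $\beta\in(0,1)$.
\end{prp}

Hamura (2024) proves a minorization $P(\theta,\cdot)\ge c_nq(\cdot)$, which gives $D_n(t)\le(1-c_n)^t$. By (ii) with $t=1$, every such $c_n$ is eventually smaller than any power of $1/n$. The resulting bound on the burn-in time is therefore superpolynomial. Part (i) replaces it by a logarithmic bound with the best possible constant. This constant does not depend on $p$, the covariate distribution, the prior or $\theta_*$.

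For Student's $t$ errors, $\kappa=\nu+d$, $v(r)=2\kappa/(\nu+r)^2$, $EU=1$ and $R/(\nu+R)\sim{\rm Beta}(d/2,\nu/2)$. Hence
\[
\rho_B=\frac2{\nu+d+2}<\rho_\Si=\frac{d+2}{\nu+d+2},
\]
which gives the formula in the abstract. When $d=1$, $\tau$ is about $1.21$ for $\nu=4$ and about $3.18$ for Cauchy errors.

The proof occupies Sections \ref{sec:step}--\ref{sec:lower}. It borrows the descent argument for EM (Dempster et al., 1977; Wu, 1983), the monotonicity of scatter iterations (Maronna, 1976), and the scale-free iteration of Tyler (1987). The passage from a contraction to total variation follows the idea of one-shot coupling (Roberts and Rosenthal, 2002). The main new ingredients are the estimates outside compact sets in Lemmas \ref{escape} and \ref{coef} and the matching lower bound.

\section{One Step of the Chain}\label{sec:step}
We assume (A1) and (A3) from now on. A block triangular linear transformation of $z$ changes only $S_0$ in Algorithm \ref{algo}. We may therefore suppose that $\theta_*=(0,I)$ and $E[xx^\top]=I$, so that $y=\ep$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the state. Put
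\[
H(z)=1+|x|^2+\omega(|y|^2),\qquad \ell(r)=\int_0^rw(s)\,ds,\qquad \xi_i=u_i/w(r_i).
\]

\begin{lem}\label{mom}
{\rm(a)} The $\xi_i$ have mean one, and each of their moments is bounded uniformly in $r_i$. Hence $|w'|\le Cw^2$ and $|w''|\le Cw^3$.

{\rm(b)} For each $\kappa'\in(d,\kappa)$ there is $a\ge1$ such that $w(r)\ge\kappa'/(a+r)$ for all $r$.

{\rm(c)} $H(z)$ has all moments, $E\ell(R)<\infty$, and $E|z|^c<\infty$ for some $c>0$.

{\rm(d)} If $b\ge1$ and $|B|,\|\Si\|\le b$, then $w(r_\theta(z))|z|^2\le C_bH(z)$.
\end{lem}

\pf{Lemma \ref{mom}}
For $r\le1$, (a) follows from the moments of $h$. Let $r\ge1$ and $c=\inf_{s\ge1}\omega(s)/4$. Then $r-2c/w(r)\ge r/2$, and $w\le Cw(r)$ on $[r/2,r]$ by (A1). Thus
\[
E[\exp\{cu/w(r)\}\mid r]=\exp\Big\{\frac12\int_{r-2c/w(r)}^rw(s)\,ds\Big\}\le C .
\]
The derivatives of $w$ are constant multiples of the cumulants of $u$, which completes (a). For (b), choose $a$ with $\omega\ge\kappa'$ on $[a,\infty)$ and recall that $w$ decreases. For (c), use $E\omega(R)^k\le E|Z_0|^{2k}$, $\ell=-2\log\{g/g(0)\}$, and the bound $g(r)=O(r^{-\kappa'/2})$ that follows from (b). Part (d) is clear if $|y|\le2b|x|$. Otherwise $r_\theta(z)\ge|y|^2/(4b)$, and $w(r_\theta(z))|z|^2\le8b\,\omega(|y|^2/(4b))\le C_bH(z)$.
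\qed

By (c) and the Borel--Cantelli lemma, almost surely $\max_{i\le n}|z_i|\le n^C$ eventually and $\max_{i\le n}H(z_i)=n^{o(1)}$. By (A3) and compactness, $\sup_{|b|=1}\Pr(|b^\top z|\le c)\to0$ as $c\to0$. Also $r_\theta(z)\ge V(\theta)(b^\top z)^2/d$ for a leading unit eigenvector $b$ of $M_\theta$. The Glivenko--Cantelli theorem for slabs therefore shows that for each $\eta>0$ there is $c>0$ such that, almost surely for large $n$,
\begin{equation}\label{slab}
\#\{i\le n:r_\theta(z_i)<cV(\theta)\}\le\eta n\qquad\text{for all }\theta.
\end{equation}
We fix a data sequence for which these statements, and the countably many other almost sure statements used below, hold.

An event concerning the chain holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly over the initial states under consideration. We write $X\prec Y$ if $X\le n^\eta Y$ w.o.p.\ for every $\eta>0$. Unless stated otherwise, all times are $O(\log n)$. One-step statements can then be iterated along the chain $\theta_t=(B_t,\Si_t)$ by the Markov property and a union bound. We use Rosenthal's inequality: for independent centered $X_i$ and $k\ge2$,
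\begin{equation}\label{ros}
E\Big|\sum_iX_i\Big|^k\le C_k\Big\{\Big(\sum_iE|X_i|^2\Big)^{k/2}+\sum_iE|X_i|^k\Big\}.
\end{equation}

The second step of the algorithm can be written as $\theta'=\Xi(S,G,Z)$, where
\begin{equation}\label{rep}
\Si'=\Psi(S)^{1/2}G^{-1}\Psi(S)^{1/2},\qquad B'=\Gamma(S)+S_{xx}^{-1/2}Z\Si'^{1/2}.
\end{equation}
Here $G\sim{\rm W}_d(n+m,I)$, the standard normal matrix $Z$, and $u$ are independent. We have $\|G/n-I\|\prec n^{-1/2}$ and $|Z|\prec1$. By (\ref{square}), from every state,
\begin{equation}\label{chi}
\tr(M_{\theta'}S_0)+\sum_iu_ir_{\theta'}(z_i)=\tr G+|Z|^2\le nd+n^{3/4}\qquad\text{w.o.p.}
\end{equation}
Since $S_0>0$ and $\Psi(S)\le S_{yy}$, it follows that w.o.p.
\begin{equation}\label{first}
V(\theta')\le Cn,\qquad \|\Si'\|\le\frac Cn+\frac2n\sum_iu_i|y_i|^2\le n^C .
\end{equation}

\begin{lem}\label{conc}
Fix $\eta\in(0,1)$, and let $\mathcal T_n$ be nonrandom sets of states with $V\le n^{1-\eta}$ and $\|\Si\|\le n^C$. Let $\zeta_\theta(z)\ge0$ be matrices of fixed size such that, on $\mathcal T_n$, $E\tr\zeta_\theta\le C$, $\tr\zeta_\theta(z)\le C(1+V)H(z)$, and $\theta\mapsto\zeta_\theta(z)$ is $n^C(1+|z|)^C$-Lipschitz. Then, uniformly on $\mathcal T_n$,
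\[
\Big\|\frac1n\sum_i\xi_i\zeta_\theta(z_i)-E\zeta_\theta(z)\Big\|\prec\{(1+V)/n\}^{1/2}.
\]
\end{lem}

\pf{Lemma \ref{conc}}
Truncating $H$ at an arbitrarily small power of $n$ gives $E(\tr\zeta_\theta)^k\le n^{o(1)}(1+V)^{k-1}$ for $k\ge2$. By (\ref{ros}), the $k$th moment of $n^{-1}\sum_i\zeta_\theta(z_i)-E\zeta_\theta$ with respect to the data is at most $n^{o(1)}\{(1+V)/n\}^{k/2}$. Since $k$ is arbitrary, the Borel--Cantelli lemma bounds this difference by $n^{o(1)}\{(1+V)/n\}^{1/2}$ on any prescribed net of polynomial size, almost surely.

Take the mesh to be a sufficiently high power of $1/n$. The bound then extends to all of $\mathcal T_n$. For the average, use $\max_i|z_i|\le n^C$. For the expectation, use the Lipschitz bound on $\{|z|\le n^{C'}\}$ and the Cauchy--Schwarz inequality with Lemma \ref{mom}(c) on its complement. In particular, $\sum_i\tr\zeta_\theta(z_i)\le Cn$, so that $\sum_i\{\tr\zeta_\theta(z_i)\}^k\le n^{1+o(1)}(1+V)^{k-1}$. Applying (\ref{ros}) to $\sum_i(\xi_i-1)\zeta_\theta(z_i)$, now with the data fixed, finishes the proof.
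\qed

The population EM map is
\[
T(\theta)=(T_B(\theta),T_\Si(\theta))=(\Gamma(\bar S(\theta)),\Psi(\bar S(\theta))),\qquad \bar S(\theta)=E[w(r_\theta(z))zz^\top].
\]
It is twice continuously differentiable by Lemma \ref{mom}. Let $Q(\theta)=\|\Si\|\{1+V(\theta)\}$. We call a set of states \emph{regular} if it is compact, or if $\kappa<\infty$ and $Q$ is bounded on it. In the second case $B$, $\Si$ and the condition number of $\Si$ are bounded, but $\Si$ may be arbitrarily small.

\begin{lem}\label{track}
Fix $\eta\in(0,1)$. Uniformly over the states of a regular set that satisfy $V\le n^{1-\eta}$,
\[
|B'-T_B(\theta)|+\|T_\Si(\theta)^{-1/2}\Si'T_\Si(\theta)^{-1/2}-I\|\prec(V/n)^{1/2}.
\]
\end{lem}

\pf{Lemma \ref{track}}
On a regular set $V\ge c$. Lemma \ref{mom}(b) then gives
\begin{equation}\label{low}
\bar S(\theta)\ge cV^{-1}E[zz^\top/(1+|z|^2)]\ge cV^{-1}I.
\end{equation}
By Lemma \ref{mom}(a) and (d), $\|\bar S(\theta)-\bar S(\tilde\theta)\|\le C\|M_\theta-M_{\tilde\theta}\|$, and Lemma \ref{conc} applies to $\zeta_\theta=w(r_\theta)\bar S^{-1/2}zz^\top\bar S^{-1/2}$. Since $S_0\le CV\bar S$, we obtain $\|\bar S^{-1/2}(S/n)\bar S^{-1/2}-I\|\prec(V/n)^{1/2}$.

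In the coordinates $\bar S_{xx}^{-1/2}x$ and $T_\Si^{-1/2}(y-T_B^\top x)$, the matrix $\bar S$ becomes $I$. Hence both $T_\Si^{-1/2}\Psi(S/n)T_\Si^{-1/2}-I$ and $\bar S_{xx}^{1/2}\{\Gamma(S)-T_B\}T_\Si^{-1/2}$ have norm $\prec(V/n)^{1/2}$. The lemma follows from (\ref{rep}) and (\ref{low}) if $V\|T_\Si\|$ is bounded. This is clear on compact sets. If $\kappa<\infty$, it follows from $\|T_\Si\|\le E[w(r_\theta)|e|^2]\le\|\Si\|\sup\omega$.
\qed

\section{The EM Map}
Equip the tangent vectors $\dot\theta=(\dot B,\dot\Si)$ with the Euclidean norm $|\dot\theta|_*^2=(EU)|\dot B|^2+|\dot\Si|^2/2$ and its inner product. At $\theta_*$ we have $\bar S={\rm diag}((EU)I_p,I_d)$, so $T(\theta_*)=\theta_*$. The derivative of $(\Gamma,\Psi)$ at this matrix maps $zz^\top$ to $\Lambda(z)=(x\ep^\top/EU,\ \ep\ep^\top)$, and the derivative of $r_\theta(z)$ at $\theta_*$ is $-2\langle\Lambda(z),\dot\theta\rangle_*$. Therefore the derivative $J$ of $T$ at $\theta_*$ is
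\begin{equation}\label{J}
J\dot\theta=E[v(R)\langle\Lambda(z),\dot\theta\rangle_*\Lambda(z)]
=\Big(\rho_B\dot B,\ \rho_\Si\frac{2\dot\Si+(\tr\dot\Si)I}{d+2}\Big),
\end{equation}
by the spherical symmetry of $\ep$. It is self-adjoint with norm $\rho$.

Since $w$ decreases, $T_\Si(0,\Si)=E[w(\ep^\top\Si^{-1}\ep)\ep\ep^\top]$ is monotone in $\Si$, and $T_\Si(0,sI)=\Phi(s)I$. Hence
\begin{equation}\label{mono}
s_1I\le\Si\le s_2I\quad\Longrightarrow\quad\Phi(s_1)I\le T_\Si(0,\Si)\le\Phi(s_2)I.
\end{equation}
Also $\Phi'(1)=\rho_\Si$, and $\Phi(s)/s$ tends to $\kappa/d$ as $s\to0$ and to $0$ as $s\to\infty$. Under (A2), therefore, $\Phi(s)>s$ for $s<1$ and $\Phi(s)<s$ for $s>1$.

\begin{lem}\label{global}
Assume {\rm(A2)}. For every compact set $\mathcal K$ and every neighborhood $\mathcal N$ of $\theta_*$, there is $j$ such that, from any $\theta_0\in\mathcal K$, w.o.p.\ $\theta_t\in\mathcal N$ for $t\ge j$.
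\end{lem}

\pf{Lemma \ref{global}}
Let $\theta$ be a fixed point of $T$, and work in an eigenbasis of $\Si$. With $\mu=B^\top x$, the equation $E[w(r_\theta)xe^\top]=0$ gives $\sum_lE[w(r_\theta)\mu_le_l]=0$. Given $x$, the vector $e$ has density $f(e+\mu)$. Reflecting $e_l$ leaves $r_\theta$ unchanged, and $f$ is strictly decreasing in the norm. Thus $E[w(r_\theta)\mu_le_l\mid x]<0$ whenever $\mu_l\ne0$, which forces $B=0$. If $s_1$ and $s_2$ are the smallest and largest eigenvalues of $\Si$, then (\ref{mono}) gives $\Phi(s_1)\le s_1$ and $s_2\le\Phi(s_2)$. Hence $\Si=I$.

The function $\mathcal L(\theta)=\log\det\Si+E\ell(r_\theta(z))$ is finite and continuous, because concavity gives $\ell(r_\theta)\le(1+V)\{w(0)|x|^2+\ell(R)\}$. Concavity also gives
\begin{equation}\label{descent}
\mathcal L(\tilde\theta)-\mathcal L(\theta)\le\log\det\tilde\Si-\log\det\Si+\tr\{(M_{\tilde\theta}-M_\theta)\bar S(\theta)\}.
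\end{equation}
By (\ref{square}), the right side is uniquely minimized at $\tilde\theta=T(\theta)$. So $\mathcal L(T(\theta))<\mathcal L(\theta)$ for $\theta\ne\theta_*$.

Next, $\{\mathcal L(\theta)-\mathcal L(\theta_*)\}/2$ is a Kullback--Leibler divergence, so it is at least $-\Pr_{\theta_*}(\mathcal E)\log\Pr_\theta(\mathcal E)-\log2$ for every event $\mathcal E$ concerning $z$. It tends to infinity as $V\to\infty$, as we see from $\mathcal E=\{r_\theta>k\}$ with $k$ arbitrarily large. It also tends to infinity as $\|\Si\|\to\infty$, as we see from $\mathcal E=\{|y|\le1\}$. Hence $\mathcal L$ has compact sublevel sets and the unique minimizer $\theta_*$.

On a sublevel set, $\mathcal L-\mathcal L\circ T$ is bounded away from zero where $\mathcal L\ge\mathcal L(\theta_*)+\eta$. Therefore $T^j\to\theta_*$ uniformly on $\mathcal K$. By (\ref{J}), $T$ maps every small closed $|\cdot|_*$-ball around $\theta_*$ into its interior. Lemma \ref{track} now gives the result.
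\qed

To describe $T$ near $B=0$, put $W(\Si)=Ew(\ep^\top\Si^{-1}\ep)$ and
\[
K(\Si)=\frac{E[v(\ep^\top\Si^{-1}\ep)\Si^{-1}\ep\ep^\top]}{W(\Si)}
=I-\frac{E[w(\ep^\top\Si^{-1}\ep)w(R)\ep\ep^\top]}{W(\Si)}.
\]
The two expressions agree by integration by parts, since $\nabla f(\ep)=-w(R)f(\ep)\ep$. They show that $K(\Si)$ is diagonal in an eigenbasis of $\Si$, with entries in $(0,1)$. Also $K(I)=\rho_BI$.

\begin{lem}\label{expand}
Uniformly on a regular set, as $B\to0$,
\[
T_B(\theta)=BK(\Si)+O(|B|^2),\qquad (1-C|B|^2)T_\Si(0,\Si)\le T_\Si(\theta)\le(1+C|B|^2)T_\Si(0,\Si).
\]
If $\kappa<\infty$, then $s\Phi'(s)/\Phi(s)\to1$ as $s\to0$, and $K(\Si)\to\vartheta I$ as $\Si\to0$ and $\Si/\|\Si\|\to I$, where $\vartheta=\min(1,2/d)$.
\end{lem}

\pf{Lemma \ref{expand}}
By the symmetry of $\ep$, $T_B$ is odd and $T_\Si$ is even in $B$. Differentiating $\bar S$ gives the first expression for $K$, so Taylor's theorem settles the compact case.

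Let $\kappa<\infty$ and $Q\le b$. Since $\omega$ is bounded, Lemma \ref{mom}(a) gives $|\nabla f|+|\nabla^2f|\le Cf$. Hence
\[
f(e+\mu)=f(e)\{1-w(|e|^2)e^\top\mu+O(|\mu|^2\exp(C|\mu|))\},\qquad |w(|e|^2)e^\top\mu|\le C|\mu|.
\]
Let $\hat S$ be $\bar S(\theta)$ written in the coordinates $(x,e)$, so that $T_B=B+\Gamma(\hat S)$ and $T_\Si=\Psi(\hat S)$. Insert the expansion, with $\mu=B^\top x$, into $\hat S$. The leading term is $\bar S(0,\Si)={\rm diag}(WI,T_\Si(0,\Si))$. The linear term has zero diagonal blocks and off-diagonal block $-WB(I-K)$, and it lies between $\pm C|B|\bar S(0,\Si)$. By (A3), the remainder lies between $\pm C|B|^2\bar S(0,\Si)$ for small $B$. Since $\|T_\Si(0,\Si)\|\le C\|\Si\|\le CW$ by (\ref{low}), both expansions follow.

Differentiating the density of $\log R$ gives
\[
\frac{s\Phi'(s)}{\Phi(s)}-1=\frac{E[\omega(R/s)\{d-\omega(R)\}]}{2E\omega(R/s)}\to0\qquad(s\to0).
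\]
Finally, $w(\ep^\top\Si^{-1}\ep)/\|\Si\|$ is at most $C/R$ and converges to $\kappa/R$. Thus $I-K(\Si)$ converges to $\{EU/(d\,E[1/R])\}I$, where $E[1/R]$ equals $EU/(d-2)$ if $d\ge3$ and is infinite otherwise.
\qed

\section{Convergence from an Arbitrary State}
In this section and the next, (A2) is also assumed.

\begin{lem}\label{escape}
Let $\delta>0$ and let $\mathcal N$ be a neighborhood of $\theta_*$. From any initial state, w.o.p.\ $\theta_t\in\mathcal N$ for $t\ge(\tau_0+\delta)\log n$. If $\kappa<\infty$, then also $V(\theta_t)\prec1+n(d/\kappa)^t$ for $t\ge1$.
\end{lem}

\pf{Lemma \ref{escape}}
Take $\kappa'$ and $a$ as in Lemma \ref{mom}(b), and define
\[
F(\theta)=\frac1n\sum_i\log\{1+r_\theta(z_i)/a\}.
\]
By (\ref{slab}) and the strong law, for every $\eta\in(0,1)$,
\begin{equation}\label{FV}
(1-\eta)\log(1+V)-C_\eta\le F\le\log(1+V)+C .
\end{equation}
We first show that, from every state, w.o.p.
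\begin{equation}\label{drift}
F(\theta')-F(\theta)\le\log\Big(\frac1n\sum_i\frac a{a+r_i}+\frac d{\kappa'}\Big)+o(1).
\end{equation}
For $M\ge0$ put $q_i(M)=\min\{z_i^\top Mz_i/(a+r_i),\,n^{1/8}\}$. By (\ref{ros}), $|\sum_i(\xi_i-1)q_i(M)|\prec n^{5/8}$ for each $M$. The $q_i$ are $n^C$-Lipschitz and $\sum_i\xi_i\le2n$ w.o.p. A net of polynomial size therefore makes the bound simultaneous over $\{M\ge0:\tr M\le Cn\}$, a set which contains $M_{\theta'}$ by (\ref{first}). Write $q_i=q_i(M_{\theta'})$. Since $\kappa'\xi_iq_i\le u_ir_{\theta'}(z_i)$, (\ref{chi}) gives
\[
\frac1n\sum_iq_i\le\frac d{\kappa'}+O(n^{-1/4}).
\]
In particular, only $O(n^{7/8})$ of the $q_i$ are truncated. For the other indices, $\{a+r_{\theta'}(z_i)\}/(a+r_i)=a/(a+r_i)+q_i$. For a truncated index, the left side is at most $n^C$ and the right side is at least one. Thus
\[
F(\theta')-F(\theta)\le\frac1n\sum_i\log\Big(\frac a{a+r_i}+q_i\Big)+O(n^{-1/8}\log n),
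\]
and Jensen's inequality proves (\ref{drift}).

Fix $0<c_1<\log(\kappa/d)$ and choose $\kappa'$ with $\log(\kappa'/d)>c_1$. By (\ref{slab}), the average in (\ref{drift}) is arbitrarily small when $V$ is large, and it never exceeds one. Together with (\ref{FV}), this shows that $F(\theta')\le\max\{F(\theta)-c_1,C\}$ w.o.p. By (\ref{first}),
\[
F(\theta_t)\le\max(\log n-c_1t,0)+C\qquad(t\ge1)
\]
w.o.p. The assertion about $V(\theta_t)$ follows from (\ref{FV}), since $c_1$ and $\eta$ are arbitrary. Moreover, for some constant $V_1$, w.o.p.\ $V(\theta_t)\le V_1$ for $t\ge c_1^{-1}\log n$.

It remains to deal with large $\Si$. From $y=e+B^\top x$ we get
\begin{equation}\label{ybound}
w(r_\theta)|y|^2/\|\Si\|\le2\omega(r_\theta)+2w(0)V|x|^2 .
\end{equation}
If $V\le V_1$, then $r_\theta\le V_1|z|^2$, and the right side is at most $CH(z)$ by (A1) and the monotonicity of $w$. So (\ref{ros}) and (\ref{first}) give, w.o.p.,
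\[
\frac{\|\Si'\|}{\|\Si\|}\le\frac2n\sum_i\min\Big\{\frac{w(0)|y_i|^2}{\|\Si\|},\,CH(z_i)\Big\}+o(1).
\]
By the strong law and dominated convergence, the right side is bounded, and it is less than any given $\eta\in(0,1)$ once $\|\Si\|$ exceeds a constant. Hence $\|\Si'\|\le\max(\eta\|\Si\|,C_\eta)$ w.o.p. As $\|\Si_t\|\le n^C$, the chain is in the compact set $\{V\le V_1,\|\Si\|\le C_\eta\}$ after $C\log n/\log(1/\eta)$ further steps. Choose $c_1$ and $\eta$ with $1/c_1+C/\log(1/\eta)<\tau_0+\delta$, and apply Lemma \ref{global}.
\qed

When $d\ge3$, the coefficients already converge while the scale is recovering. This is the source of $\gamma$.

\begin{lem}\label{coef}
Let $\delta>0$ and $t_1=\lceil(\tau_0+\delta)\log n\rceil$. From any initial state, $|B_{t_1}|\prec n^{-\gamma}$.
\end{lem}

\pf{Lemma \ref{coef}}
If $\gamma=0$, this follows from Lemma \ref{escape}. So let $d\ge3$ and $\kappa<\infty$.

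\emph{Step 1: the chain enters a regular set.} Fix $\eta_0\in(0,1)$ and consider states with $V\le n^{1-\eta_0}$ and $\|\Si\|\le n^C$. We claim that for every $\eta_1>0$ there is $b$ such that
\begin{equation}\label{Q}
Q(\theta')\le\max\{\eta_1Q(\theta),b\}\qquad\text{w.o.p.}
\end{equation}
By Lemma \ref{mom}(b), (\ref{ros}) and the strong law, w.o.p.
\[
S\ge\frac c{1+V}\sum_i\frac{\xi_iz_iz_i^\top}{1+|z_i|^2}\ge\frac{cn}{1+V}I .
\]
Thus $1+V(\theta')\le C(1+V)$ by (\ref{chi}). It suffices to show that $\|\Si'\|/\|\Si\|$ is bounded, and is arbitrarily small when $Q$ is large. From $\Psi(S)\le L_B^\top SL_B$ and $|L_B|^2\le\|\Si\|V$ we obtain, w.o.p.,
\[
\frac{\|\Si'\|}{\|\Si\|}\le\frac2n\sum_i\frac{w(r_i)|y_i-B^\top x_i|^2}{\|\Si\|}+o(1).
\]
Each summand is at most $\sup\omega$, which proves boundedness. Suppose that $|B|\le b_1$. Since $w(r)\le C/(1+r)$, each summand with $r_i\ge cV$ is also at most $C_{b_1,c}|z_i|^2/Q$. By (\ref{slab}), the ratio is then small for large $Q$.

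For $|B|>b_1$ we use (\ref{first}) instead. Put $\zeta_\theta=w(r_\theta)|y|^2/\|\Si\|\le C|y|^2/|e|^2$. Then
\[
E\zeta_\theta\le CE\psi(\sqrt UB^\top x),\qquad \psi(\mu)=E[\,|Z_0|^2/|Z_0-\mu|^2].
\]
Because $d\ge3$, $\psi$ is bounded and vanishes at infinity. By (A3), $E\zeta_\theta$ is therefore bounded and tends to zero uniformly as $|B|\to\infty$. Lemma \ref{conc} applies by (\ref{ybound}), and $1/(n\|\Si\|)\le V/n\to0$. So the ratio is small if $b_1$ is large. This proves (\ref{Q}).

Fix a small $\eta>0$. By (\ref{first}) and Lemma \ref{escape}, (\ref{Q}) applies from time $\eta\log n$ on, for some $\eta_0$. Taking $\eta_1$ small, we find $b$ such that w.o.p.\ $\theta_t\in\mathcal C=\{Q\le b\}$ for all $t\ge t_0=\lceil2\eta\log n\rceil$.

\emph{Step 2: the limit at small scale.} Write $[\theta]=(B,\Si/\|\Si\|)$. For $\theta\in\mathcal C$ these points lie in a compact set. Put $\bar S_\circ(\theta)=d\,E[zz^\top/r_\theta(z)]$. Since $f$ is bounded and $d\ge3$, the variables $|z|^2/|e|^2\le C(1+|x|^2/|e|^2)$ are bounded in $L^{5/4}$ for bounded $B$. By uniform integrability, $\bar S_\circ$ is continuous, and uniformly on $\mathcal C$,
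\begin{equation}\label{tyler}
\bar S(\theta)/\|\Si\|-(\kappa/d)\bar S_\circ([\theta])\to0\qquad\text{as }\|\Si\|\to0 .
\end{equation}
In particular, $T_B$ is bounded on $\mathcal C$, so $|T_B(\theta)|\le C_b|B|$ there by Lemma \ref{expand}.

Let $T_\circ=(\Gamma(\bar S_\circ),\Psi(\bar S_\circ))$ and $\mathcal L_\circ(\theta)=\log\det\Si+d\,E\log r_\theta(z)$. Both $\mathcal L_\circ(\theta)$ and $[T_\circ(\theta)]$ are continuous functions of $[\theta]$. The argument of (\ref{descent}), with $d\log r$ in place of $\ell(r)$, gives $\mathcal L_\circ(T_\circ(\theta))\le\mathcal L_\circ(\theta)$, with equality only at fixed points. At a fixed point, $B=0$ by the reflection argument of Lemma \ref{global}, and $\Si=d\,E[\ep\ep^\top/\ep^\top\Si^{-1}\ep]$. If $\Si$ were not a multiple of $I$, the right side would be strictly less than $\|\Si\|I$, which is impossible. Thus the decrease is strict unless $[\theta]=\theta_*$.

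\emph{Step 3: contraction of $B$.} Call a state good if $|T_B(\theta)|\le(2/d+\eta)|B|$. By Lemma \ref{expand}, $\theta$ is good if $\|\Si\|$ is small and $[\theta]$ lies in a certain open neighborhood $\mathcal U$ of $\theta_*$. The Cauchy--Schwarz inequality gives $(EU)^2\le E[Rw(R)^2]E[1/R]$, so $\rho_B\le2/d$ by (\ref{rho}). Hence all states near $\theta_*$ are also good.

On $\mathcal C$, the function $\mathcal L_\circ$ is bounded, and $\mathcal L_\circ-\mathcal L_\circ\circ T_\circ\ge c$ when $[\theta]\notin\mathcal U$. Given $\eta_2>0$, (\ref{tyler}) and Lemma \ref{track} provide a small $\bar s>0$ such that $\mathcal L_\circ(\theta_{t+1})\le\mathcal L_\circ(T_\circ(\theta_t))+\eta_2$ w.o.p.\ whenever $t\ge t_0$ and $\|\Si_t\|\le\bar s$. Sum this inequality from $t_0$ until $t_1$ or until $\|\Si_t\|$ first exceeds $\bar s$. We find that at most $(C+\eta_2t_1)/c$ of these states are not good. Once $\|\Si_t\|>\bar s$, the chain is in a compact set, and by Lemma \ref{global} only $O(1)$ further states are not good. By choosing $\eta_2$ small, we ensure that all such states together cost a factor of at most $n^\eta$.

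By Lemmas \ref{track} and \ref{escape}, $|B_{t+1}-T_B(\theta_t)|\prec n^{-1/2}+(d/\kappa)^{t/2}$. Consequently,
\[
|B_{t_1}|\prec n^{C\eta}\Big[(2/d)^{t_1-t_0}+\sum_{t=t_0}^{t_1-1}(2/d)^{t_1-t}\{n^{-1/2}+(d/\kappa)^{t/2}\}\Big],
\]
where $C$ does not depend on $\eta$. Since $\max\{2/d,(d/\kappa)^{1/2}\}^{\tau_0\log n}=n^{-\gamma}$ and $\eta$ is arbitrary, the lemma follows.
\qed

The next lemma converts closeness to $\theta_*$ into closeness in total variation. Lipschitz constants refer to $|\cdot|_*$. For a closed ball $\mathcal N$ around $\theta_*$, let $\Pi$ be the nearest-point projection onto $\mathcal N$, and put $\tilde P\varphi=P(\varphi\circ\Pi)$.

\begin{lem}\label{lip}
Let $\lambda\in(\rho,1)$. If $\mathcal N$ is small enough and $n$ is large, then $P\varphi$ is $\sqrt n$-Lipschitz on $\mathcal N$ for every measurable $0\le\varphi\le1$, and $\tilde P\varphi$ is $\lambda$-Lipschitz on $\mathcal N$ for every $1$-Lipschitz $\varphi$.
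\end{lem}

\pf{Lemma \ref{lip}}
Fix a small $\eta>0$. For a bounded function $\phi$ of $u$, differentiation in a unit direction $\dot\theta$ gives
\begin{equation}\label{cov}
\partial E_\theta\phi(u)=-{\rm Cov}_\theta\Big(\phi(u),\ \frac12\sum_iu_i\,\partial r_i\Big).
\end{equation}
The second argument has variance $\sum_iv(r_i)(\partial r_i)^2/4$. The summands are continuous in $(\theta,\dot\theta)$ and bounded by $CH(z_i)^2$, so the uniform strong law applies. By (\ref{J}), the variance is at most $n(\rho+\eta)$ for small $\mathcal N$ and large $n$. Taking $\phi(u)=E[\varphi(\theta')\mid u]$ proves the first assertion.

For the second, take $\phi(u)=E[\varphi(\Pi\theta')\mid u]$. Put $\theta^\circ=\Xi(E_\theta S,G,Z)$, which is independent of $u$, and
\[
Y=n^{-1/2}\sum_i\{u_i-w(r_i)\}\Lambda(z_i).
\]
We have $\theta'=\Xi(S/n,G/n,Z/\sqrt n)$. If $\mathcal N$ is small, these arguments and the corresponding arguments for $\theta^\circ$ are w.o.p.\ as close to $(\bar S(\theta_*),I,0)$ as we wish. The mean value theorem then gives $|\theta'-\theta^\circ-Y/\sqrt n|_*\le\eta|S-E_\theta S|/n$ w.o.p. Also $E_\theta|S-E_\theta S|^2\le Cn$, and $\varphi\circ\Pi$ has bounded oscillation. Therefore $\phi(u)$ is within $C\eta/\sqrt n$ in $L^2$ of $\varphi_1(Y/\sqrt n)$, where $\varphi_1(\cdot)=E\varphi(\Pi(\theta^\circ+\cdot))$ is $1$-Lipschitz.

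By (\ref{J}) and the uniform strong law, the covariance operator of $Y$ has norm at most $\rho+\eta$. The fourth moments of $\{u_i-w(r_i)\}\Lambda(z_i)$ have a bounded average. Along any sequence of states in $\mathcal N$ for which the covariances converge, Lyapunov's theorem and the convergence of second moments show that $Y$ converges to a normal vector in the quadratic Wasserstein distance. Hence, uniformly on $\mathcal N$, $Y$ can be coupled within $o(1)$ in $L^2$ to a normal vector with the same covariance. By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function of that vector has variance at most $\rho+\eta$. Thus (\ref{cov}) is at most $\sqrt{\rho+\eta}\,\{\sqrt{\rho+\eta}+C\eta+o(1)\}$ in absolute value. This is less than $\lambda$ for small $\eta$.
\qed

\pf{Proposition \ref{main}(i)}
By (\ref{J}) and Lemma \ref{expand}, for every $\eta>0$ there is a neighborhood of $\theta_*$ on which
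\[
|T_B(\theta)|\le(\rho_B+\eta)|B|,\qquad |T_\Si(\theta)-I|\le(\rho_\Si+\eta)|\Si-I|+|B| .
\]
Lemmas \ref{track}, \ref{escape} and \ref{coef} now give
\[
|\theta_{t_1+j}-\theta_*|_*\prec\rho_\Si^j+n^{-\gamma}\rho_B^j+n^{-1/2}.
\]
By the definition of $\tau$, it follows that for every $\eta>0$ and from any initial state,
\begin{equation}\label{loc}
|\theta_{t_2}-\theta_*|_*\prec n^{-1/2},\qquad t_2=\lceil(\tau+\eta)\log n\rceil .
\end{equation}

Let $\bar D_n(t)=\sup_{\theta,\tilde\theta}\|P^t(\theta,\cdot)-P^t(\tilde\theta,\cdot)\|_{\rm TV}$. This function is submultiplicative and dominates $D_n(t)$. Put $\bar\rho=\rho+\delta$, take $\lambda\in(\rho,\bar\rho)$, and choose $\mathcal N$ as in Lemma \ref{lip}, so small that $T$ maps it into its interior. A chain started in $\mathcal N$ stays there w.o.p. Hence, for $0\le\varphi\le1$ and every $k$, we have $P^{j+1}\varphi=\tilde P^jP\varphi+O(n^{-k})$ on $\mathcal N$. By Lemma \ref{lip} and (\ref{loc}),
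\[
\bar D_n(t_2+j+1)\le2n^\eta\lambda^j+O(n^{-k}).
\]
For small $\eta$, this shows that $\bar D_n(t)\le\lambda^{t-(\tau+\delta/2)\log n}+O(n^{-k})$ for all $t=O(\log n)$ and every $k$. Take $t_3=\lceil C_1\log n\rceil$ with $C_1$ large, and then take $k$ large. For large $n$ we obtain
\[
\bar D_n(t_3)\le\bar\rho^{\,t_3},\qquad \bar D_n(t)\le\bar\rho^{\,t-(\tau+\delta)\log n}\quad(0\le t\le t_3).
\]
Submultiplicativity extends the second inequality to every $t\ge0$.
\qed

\section{Sharpness of the Burn-in Time}\label{sec:lower}
\pf{Proposition \ref{main}(ii)}
Applying (\ref{loc}) to the stationary chain shows that $|\theta-\theta_*|_*\prec n^{-1/2}$ under $\pi$. Since $D_n$ is nonincreasing, it suffices to find, for each small $\delta>0$, an initial state and a time $t\ge(\tau-C\delta)\log n$ at which
\begin{equation}\label{far}
|\theta_t-\theta_*|_*\ge n^{-1/2+\delta/2}\qquad\text{w.o.p.},
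\end{equation}
with $C$ independent of $\delta$.

Let $s_0=n^{-1+\delta}$ if $\kappa<\infty$ and $s_0=1/2$ otherwise, and put $s_{t+1}=\Phi(s_t)$. This sequence increases to $1$ and spends $O(1)$ steps in each compact subinterval of $(0,1)$. Let $t_*$ be the first time at which $s_t\ge1/2$. If $\kappa=\infty$, then $t_*=0$ and the statements below about earlier times are void. The behavior of $\Phi$ at $0$ and $1$ gives
\[
t_*=\{(1-\delta)\tau_0+o(1)\}\log n,\qquad s_t=n^{o(1)}s_0(\kappa/d)^t\quad(t<t_*),\qquad 1-s_{t_*+j}=n^{o(1)}\rho_\Si^j .
\]
Write $K(s_tI)=k_tI$ and $p_t=s_t\Phi'(s_t)/\Phi(s_t)$. Consider a time interval with $i$ steps before $t_*$ and $j$ steps from $t_*$ on. By Lemma \ref{expand}, the products over this interval satisfy
\begin{equation}\label{prod}
\prod\{k_t+o(1)\}=n^{o(1)}\vartheta^i\rho_B^j,\qquad \prod\{p_t+o(1)\}=n^{o(1)}\rho_\Si^j .
\end{equation}

Start at $(B_0,s_0I)$ with $|B_0|\le n^{-\delta/4}$, and put $\alpha_t=\|\log(\Si_t/s_t)\|$. As long as $|B_t|,\alpha_t\le n^{-\delta/8}$, the state lies in a fixed regular set and $V(\theta_t)\le C/s_t$. Lemmas \ref{track} and \ref{expand} and (\ref{mono}) then give
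\begin{equation}\label{rec}
|B_{t+1}-k_tB_t|\le o(1)|B_t|+\sigma_t,\qquad
\alpha_{t+1}\le\{p_t+o(1)\}\alpha_t+C|B_t|^2+\sigma_t,
\end{equation}
where $\sigma_t\prec(ns_t)^{-1/2}$. Thus $\sigma_t\prec n^{-\delta/2}(d/\kappa)^{t/2}$ before $t_*$, and $\sigma_t\prec n^{-1/2}$ from $t_*$ on. By (\ref{prod}) and induction, $|B_t|,\alpha_t\prec n^{-\delta/4}$. So (\ref{rec}) holds throughout, w.o.p.

Suppose first that the maximum in the definition of $\tau$ is attained by the term with $\rho_\Si$. Take $B_0=0$. Then $|B_t|\prec n^{-\delta/2}$ for all $t$, and $|B_{t_*}|\prec n^{-\delta/2-\gamma(1-\delta)}\le n^{-\gamma}$. For $0\le j\le(\tau-\tau_0)\log n$ we have $n^{-\gamma}\rho_B^j\le\rho_\Si^j$, because this inequality holds at both endpoints and its logarithm is linear in $j$. Hence $|B_{t_*+j}|^2\prec n^{-\delta/2}\rho_\Si^j$ in this range, and (\ref{rec}) gives
\[
\alpha_{t_*+j}\prec n^{-\delta/2}\rho_\Si^j+n^{-1/2}.
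\]
At $j=\lfloor(1/2-\delta)\log n/\log(1/\rho_\Si)\rfloor$, we have $\alpha_{t_*+j}\prec n^{-1/2+\delta/2}$ and $1-s_{t_*+j}=n^{-1/2+\delta+o(1)}$. This proves (\ref{far}).

Otherwise $\gamma<1/2$. If $\kappa<\infty$, this means that $\vartheta>(d/\kappa)^{1/2}$ and $\vartheta^{\tau_0\log n}=n^{-\gamma}$. Take $|B_0|=n^{-\delta/4}$ and $t=t_*+\lfloor(1/2-\gamma-\delta)\log n/\log(1/\rho_B)\rfloor$. Iterating (\ref{rec}) gives
\[
|B_t|\ge A_t\Big(|B_0|-\sum_{i<t}\frac{\sigma_i}{A_{i+1}}\Big),\qquad A_t=\prod_{i<t}\{k_i-o(1)\}.
\]
By (\ref{prod}), $\sigma_i/A_{i+1}\prec n^{-\delta/2}$ for every $i<t$, and $A_t\ge n^{-1/2+\delta-o(1)}$. Hence $|B_t|\ge n^{-1/2+3\delta/4-o(1)}$ w.o.p., and (\ref{far}) holds again.
\qed

\section{Slow Mixing When the Scale Equation Has Other Roots}
We close by checking that a condition like (A2) is needed. The reason is the familiar one: a second attracting fixed point of EM traps the chain.

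\begin{prp}\label{slow}
Assume {\rm(A1)} and {\rm(A3)}, and suppose that $(s-1)\{\Phi(s)-s\}>0$ for some $s$. Then, almost surely, $t_{\rm mix}(1/4)/n^k\to\infty$ for every $k$.
\end{prp}

For an example, let $h_0$ be the mixing density of Student's $t$ with $\nu>d$, and use the subscript $0$ for the associated quantities. The density $h(u)=\{h_0(u)+h_0(u/c)/c\}/2$ satisfies (A1), and $\omega\to\omega_0$ pointwise as $c\to0$. At $s=s'/c$, Fatou's lemma gives $\liminf_{c\to0}\Phi(s)/s\ge E\omega_0(R_0/s')/(2d)$. This exceeds one for small $s'$, because $\nu+d>2d$. For small $c$, the chain is therefore uniformly ergodic by Hamura (2024), but its burn-in time is superpolynomial.

\pf{Proposition \ref{slow}}
By the limits of $\Phi(s)/s$ at $0$ and $\infty$, there is an interval $[s_1,s_2]$ not containing $1$ with $\Phi(s_1)>s_1$ and $\Phi(s_2)<s_2$. Since $\Phi'(1)<1$, a disjoint interval around $1$ has the same property. For either interval and small $b$, (\ref{mono}) and Lemma \ref{expand} show that $T$ maps the compact set $\{|B|\le b,\ s_1I\le\Si\le s_2I\}$ into its interior. By Lemma \ref{track}, the probability of leaving this set in one step is $O(n^{-k})$ for every $k$. The two sets are disjoint, so $D_n(t)\ge1/2-O(tn^{-k})$ for all $t$.
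\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.}, 52. arXiv:2304.06993.
\item Backlund, G. and Hobert, J. P. (2020). A note on the convergence rate of MCMC for robust Bayesian multivariate linear regression with proper priors. \emph{Comput. Math. Methods}, 2.
\item Brown, A. and Khare, K. (2026). Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738.
\item de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.
\item Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39, 1--38.
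\item Hamura, Y. (2024). A short note on the efficiency of Markov chains for Bayesian linear regression models with heavy-tailed errors. arXiv:2410.17070.
\item Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-$t$ regression models. arXiv:2606.05672.
\item Hobert, J. P., Jung, Y. J., Khare, K. and Qin, Q. (2018). Convergence analysis of MCMC algorithms for Bayesian multivariate linear regression with non-Gaussian errors. \emph{Scand. J. Statist.}, 45, 513--533.
\item Kamatani, K. (2014). Local consistency of Markov chain Monte Carlo methods. \emph{Ann. Inst. Statist. Math.}, 66, 63--74.
\item Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.}, 4, 51--67.
\item Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. \emph{Ann. Statist.}, 47, 2320--2347.
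\item Roberts, G. O. and Rosenthal, J. S. (2002). One-shot coupling for certain stochastic recursive sequences. \emph{Stochastic Process. Appl.}, 99, 195--208.
\item Roy, V. and Hobert, J. P. (2010). On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. \emph{J. Multivariate Anal.}, 101, 1190--1202.
\item Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. \emph{Statist. Comput.}, 9, 55--64.
\item Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.}, 15, 234--251.
\item Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. \emph{Ann. Statist.}, 11, 95--103.
\end{list}

\end{document}
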